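# Convergence of null space gradient algorithms for constrained shape optimization near smooth minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the null space gradient algorithm of Feppon, Allaire and Dapogny on the infinite-dimensional set of shapes, with the update $\Omega\mapsto(\mathrm I+\theta)(\Omega)$ and gradients computed in $H^m$, $m\ge1$. The state solves the conductivity or linear elasticity equations, the functionals are at most quadratic in the state, and the optimized boundary does not meet the fixed one. We consider a smooth local minimizer with independent active constraints, strict complementarity and an elliptic shape Hessian. From every initial shape close to it in a Hölder or Besov norm, and for every fixed step below an explicit threshold, the iterates converge with finite length to a local minimizer. The minimizer need not be isolated, and no bound on the iterates is assumed. Under the second-order sufficient condition, convergence is linear for $m=1$ and algebraic, with a sharp exponent, for $m\ge2$. For planar compliance problems with a positive volume multiplier, smoothness and ellipticity are automatic. For planar compliance minimization at prescribed volume, we deduce that every $H^1$ run with small steps which stays in a Hölder-bounded class of shapes converges, unless the multiplier tends to zero.

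**Keywords.** shape optimization, null space method, Hadamard's method, Sobolev gradients, two-norm discrepancy, Łojasiewicz–Simon inequality.

**AMS Subject classifications.** 49Q10, 65K10, 35R35, 74P05.

**Contents.** 1. Introduction. 2. Setting and local convergence theorems. 3. The algorithm as an analytic iteration. 4. Behavior of the iterates near a KKT shape. 5. Application to compliance minimization. 6. Conclusion and perspectives.

## 1. Introduction

Many problems of optimal design take the form

$$\min_\Omega\ J(\Omega)\qquad\text{s.t.}\qquad g(\Omega)=0,\quad h(\Omega)\le0,\tag{1.1}$$

where the objective and the finitely many constraints depend on the domain $\Omega$ through a boundary value problem. In Hadamard's method, the shape derivatives are identified with vector fields of a Hilbert space $V$ [7, 15], and the domain is moved along a combination of these fields. Building on [29], Feppon, Allaire and Dapogny [18] proposed the scheme

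$$\Omega_{k+1}=(\mathrm I+\theta_k)(\Omega_k),\qquad \theta_k=-\tau_k\big(\xi_J(\Omega_k)+\alpha_C\,\xi_C(\Omega_k)\big).\tag{1.2}$$

The null space direction $\xi_J$ is a projected gradient, and the range space direction $\xi_C$ restores feasibility. They proved decrease properties for the associated flow in a Hilbert space, and showed that its stationary points satisfy the Karush–Kuhn–Tucker (KKT) conditions.

Their analysis leaves open whether the shapes $\Omega_k$ converge, even when $\Omega_0$ is very close to an optimum. There are three obstacles.

- The usual space $V=H^1$ is not contained in $W^{1,\infty}$, so that (1.2) is regarded in [18] as formal.
- The shape Hessian is at best coercive in $H^{1/2}(\partial\Omega)$, a norm which does not control the geometry. This is the two-norm discrepancy [11].
- For $V=H^m$ with $m\ge2$, the Hessian is compact with respect to the metric, and the linearized iteration has no spectral gap.

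The convergence of the plain gradient method for shapes is listed as unknown in [27]. Plotnikov and Sokolowski [24] study a model problem with a regularized cost, and Cardaliaguet and Ley [8] study a generalized flow for the Bernoulli problem. Deckelnick, Herbert and Hinze [13, 14] prove that the shape derivative tends to zero along $W^{1,\infty}$ steepest descent. In two dimensions they obtain a convergent subsequence of shapes, provided that the deformations stay bounded. Dambrine, Geiersbach and Harbrecht [10] treat a stochastic gradient method for the Bernoulli problem within a class of convex domains. The error estimates of [20] for an $H^1$ flow assume a regular solution on a bounded time interval. The closest result we know is that of Ferreri and Mazari-Fouquer [19]. They prove local convergence of a thresholding scheme, without isolatedness, when the unknown set is the source term of a Poisson equation on the two-dimensional torus.

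The present article makes three contributions. First, we prove that (1.2) converges near smooth local minimizers with independent active constraints, strict complementarity and an elliptic Hessian. This holds for every order $m\ge1$ and every dimension (Theorem 1). The whole sequence converges in a norm controlling the normal vector, and the regularity of the iterates is part of the conclusion. Second, under the second-order sufficient condition, we determine the rate (Theorem 2). Among the spaces $H^m$, only $H^1$ gives a uniform linear rate. Third, for planar compliance problems we remove the smoothness and ellipticity assumptions when the volume multiplier is positive, and we treat arbitrary initial shapes as long as the iterates do not degenerate (Theorem 3). Throughout, the optimized boundary is a closed hypersurface and there is no spatial discretization.

The main new ingredient is an estimate for the KKT residual. We construct a strong norm which decreases along the iteration, up to an error that the energy controls (Lemma 5 and (4.6)). This converts the weak information given by descent into finite length in a strong norm. For $m\ge2$, it is a discrete form of the $L^1$ maximal regularity of Da Prato and Grisvard [9, 12].

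We also use several known ideas. Lagrangian coordinates avoid a loss of derivatives, as in [17]. The gradient inequality follows Simon [26], and its use for descent methods follows [1]. The principle that a metric should match the order of the shape Hessian goes back at least to [3].

Section 2 states the local theorems. Section 3 establishes the analytic structure of (1.2), and Section 4 proves convergence. Section 5 deals with compliance problems and gives examples.

## 2. Setting and local convergence theorems

### 2.1. Shapes, states and functionals

Fix $0<\alpha<1$ and a bounded smooth domain $D\subset\mathbb R^d$, $d\ge2$. Let $\Sigma$ be a possibly empty union of components of $\partial D$. A *shape* is a connected open set $\Omega\subset D$ with $\partial\Omega=\Sigma\cup\Gamma$. Here $\Gamma\subset D$ is a nonempty compact $C^{1,\alpha}$ hypersurface without boundary, possibly disconnected, and $\Omega$ lies on one side of it. Its outer normal is $n$. The shape is *smooth* if $\Gamma$ is $C^\infty$.

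Let $\mathcal U(\Omega)$ be the space of $u\in H^1(\Omega,\mathbb R^N)$ whose trace on $\Sigma$ belongs to a fixed closed subspace of $H^{1/2}(\Sigma,\mathbb R^N)$. This allows mixed conditions on $\Sigma$. In the *Dirichlet case* we also require $u=0$ on $\Gamma$. In the *Neumann case* nothing is imposed on $\Gamma$. The state $u\in\mathcal U(\Omega)$ solves

$$\int_\Omega A\nabla u:\nabla u'=\int_\Omega f\cdot u'+\langle g_\Sigma,u'\rangle\qquad\forall u'\in\mathcal U(\Omega).\tag{2.1}$$

The constant tensor $A$ is block diagonal, with one block per load case. Each block is the identity or a positive definite isotropic Hooke law. We assume that (2.1) is coercive, that $g_\Sigma\in H^{-1/2}(\Sigma)$, and that $f$ is real analytic near $\overline D$.

The objective and all the constraints have the form

$$F(\Omega)=\int_\Omega j(x,u,\nabla u)\,dx+\text{const},\tag{2.2}$$

where $j$ is a polynomial of degree at most two in $(u,\nabla u)$, with coefficients analytic near $\overline D$. Examples are the volume, the compliances and least-squares criteria.

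Let $p$ be the adjoint state. The pair $U=(u,p)$ is the unique stationary point in $\mathcal U(\Omega)^2$ of

$$\int_\Omega W(x,U,\nabla U)\,dx+\langle g_\Sigma,p\rangle,\qquad W:=j-A\nabla u:\nabla p+f\cdot p.\tag{2.3}$$

Write $W_P$ for the derivative of $W$ with respect to $\nabla U$. As we check in Lemma 1,

$$\mathrm DF(\Omega)\theta=\int_\Gamma v_F\,\theta\cdot n,\qquad v_F=\begin{cases}W&\text{(Neumann)},\\ W-W_P:\nabla U&\text{(Dirichlet)}.\end{cases}\tag{2.4}$$

### 2.2. The algorithm

For an integer $m\ge1$ and $\gamma>0$, we equip $V=H^m_0(D,\mathbb R^d)$ with

$$a(\theta,\theta')=\sum_{l=0}^m\gamma^{2l}\int_D\nabla^l\theta:\nabla^l\theta'.$$

The gradient $\nabla F\in V$ is the Riesz representative of (2.4). We use the directions of [18, Section 4.2], with fixed tolerances $\epsilon_i>0$.

- $\xi_J$ is the element of least norm among the vectors $\nabla J+\sum_i\lambda_i\nabla g_i+\sum_{h_i\ge-\epsilon_i}\lambda_i'\nabla h_i$, where $\lambda_i\in\mathbb R$ and $\lambda'_i\ge0$.
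- $\xi_C$ is the solution of least norm of $\mathrm Dc\,\xi_C=c$. Here $c$ collects $g$ and those $h_i$ for which $h_i\ge0$ or the optimal $\lambda_i'$ is positive.

The parameter $\alpha_C>0$ is fixed. The parameter $\alpha_J$ of [18] is absorbed in the step.

### 2.3. Statement of the local results

Set $\mu=2m-2$. Given a reference shape, smooth if $m\ge2$, let $\mathcal B^t$ denote the Besov space $B^t_{2,1}(\Gamma)$. Recall that $H^{t+\varepsilon}\subset\mathcal B^t\subset H^t$. We use the following spaces on $\Gamma$, with a fixed $s>2m+d/2$.

| | displacements $X$ | densities $Z$ | densities $Z^-$ |
|---|---|---|---|
| $m=1$ | $(C^{1,\alpha})^d$ | $C^{0,\alpha}$ | $C^{0,\alpha}$ |
| $m\ge2$ | $(\mathcal B^s)^d$ | $\mathcal B^{s-1}$ | $\mathcal B^{s-1-\mu}$ |

In both cases $X\subset (C^{1,\alpha})^d$ and $Z\subset Z^-\subset C^{0,\alpha}$. For small $\psi\in X$, let $\Omega_\psi$ be the nearby shape with free boundary $\Gamma_\psi=(\mathrm I+\psi)(\Gamma)$.

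We now take as reference a smooth feasible shape $\Omega^*$, and set $J^*=J(\Omega^*)$. It is a *local minimizer* if $J(\Omega_\psi)\ge J^*$ for all feasible $\Omega_\psi$ with $\|\psi\|_X$ small. From now on, $c$ collects the equality constraints and the inequality constraints active at $\Omega^*$. We assume the following.

**(H1)** The densities $v_{c_i}$ are linearly independent, and $v_J+\Lambda\cdot v_c=0$ on $\Gamma$ for some $\Lambda$. Moreover $\Lambda_i>0$ for each active inequality, and $\epsilon_i<-h_i(\Omega^*)$ for each inactive one.

By Lemma 3 below, the Hessian of $\mathcal L=J+\Lambda\cdot c$ depends only on the normal displacement $\varphi$. It equals $Q(\varphi)=\int_\Gamma\varphi\,H\varphi$, where $H$ is a symmetric pseudodifferential operator of order one. Let $H_1(x,\omega)$ be its principal symbol.

**(H2)** $H_1(x,\omega)>0$ for all $x\in\Gamma$ and all nonzero covectors $\omega$.

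This is equivalent to Gårding's inequality $Q(\varphi)\ge\kappa\|\varphi\|^2_{H^{1/2}}-C\|\varphi\|^2_{L^2}$ with $\kappa>0$. It allows $Q$ to have a kernel. It follows from the usual second-order sufficient condition:

**(H3)** $Q(\varphi)\ge\kappa\|\varphi\|_{H^{1/2}}^2$, with $\kappa>0$, whenever $\int_\Gamma v_c\,\varphi=0$.

Finally, consider the Rayleigh quotient

$$Q(\varphi)\big/\min\{a(\theta,\theta):\theta\in V,\ \theta\cdot n=\varphi\text{ on }\Gamma\}.$$

Let $L$ be its supremum, which is finite by the trace theorem. Let $b_-$ and $b_+\le L$ be its infimum and supremum under the condition $\int_\Gamma v_c\,\varphi=0$. We fix

$$0<\tau_+<\min(2/L,\ 2/\alpha_C).$$

**Theorem 1.** *Let $m\ge1$, and let $\Omega^*$ be a smooth local minimizer satisfying (H1) and (H2). There exist $\delta_0,C>0$ and $\beta\in(0,\frac12]$ with the following property. Suppose that $\|\psi_0\|_X<\delta_0$, $0<\tau_k\le\tau_+$ and $\sum\tau_k=\infty$.*

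*Then the algorithm (1.2) started from $\Omega_{\psi_0}$ is defined for all $k$. We have $\Omega_k=\Omega_{\psi_k}$, with*

$$\sum_{k\ge0}\Big(\|\psi_{k+1}-\psi_k\|_X+\|\theta_k\|_{W^{1,\infty}(D)}\Big)\le C\|\psi_0\|_X^\beta .$$

*The limit $\Omega_{\psi_\infty}$ is a KKT shape and a local minimizer, with objective value $J^*$. The flow with velocity $-\xi_J-\alpha_C\xi_C$ started from $\Omega_{\psi_0}$ also exists for all $t\ge0$, has finite length in $X$, and converges to such a shape.*

**Theorem 2.** *Let $\Omega^*$ be a smooth feasible shape satisfying (H1) and (H3), and let $\tau_k=\tau\in(0,\tau_+]$. For small $\|\psi_0\|_X$, the sequence $\psi_k$ converges in $X$ and $\Omega_{\psi_\infty}=\Omega^*$.*

1. *Let $m=1$ and $\max\{|1-\tau b_-|,|1-\tau b_+|,|1-\tau\alpha_C|\}<q<1$. For small $\|\psi_0\|_X$,*
$$\|\psi_k-\psi_\infty\|_{C^{1,\alpha}}\le Cq^k\|\psi_0\|_{C^{1,\alpha}}.$$
2. *Let $m\ge2$, and let $\ell\ge1$ be an integer with $s-\ell\mu>2m+d/2$. For small $\|\psi_0\|_X$ and $k\ge1$,*
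$$\|\psi_k-\psi_\infty\|_{\mathcal B^{s-\ell\mu}}\le Ck^{-\ell}\|\psi_0\|_{\mathcal B^s}.$$
*The factor $k^{-\ell}$ cannot be replaced by a sequence which is $o(k^{-\ell})$, even if $\psi_0$ is required to be $C^\infty$.*

## 3. The algorithm as an analytic iteration

### 3.1. Absence of loss of derivatives

In this subsection the reference shape $\Omega$ is arbitrary, and smooth if $m\ge2$. For $0\le l\le m$, let $\mathcal C_l$ denote the $d$-dimensional class $C^{1-l,\alpha}$ if $m=1$, and $B^{s+1/2-l}_{2,1}$ if $m\ge2$. These are Banach algebras.

Fix a linear extension operator $\mathcal E:X\to\mathcal C_0$, bounded also from $H^{1/2}(\Gamma)$ to $H^1$, whose values are supported in a compact set $K\subset D$. In a flat chart one may take $\int\psi(x'+x_dz)\varrho(z)\,dz$, with a mollifier $\varrho$, and then cut off. Set

$$\Phi=\mathrm I+\mathcal E\psi,\qquad \nu(\psi)=\operatorname{cof}(\nabla\Phi)\,n,\qquad F(\psi)=F(\Omega_\psi).$$

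Let $v_F(\psi)$ be the density (2.4) of $\Omega_\psi$, pulled back to $\Gamma$. For $w\in Z^-$, define $\theta_w\in V$ and $R(\psi)w$ by

$$a(\theta_w,\theta')=\int_{\Gamma_\psi}(w\circ\Phi^{-1})\,\theta'\cdot n\quad\forall\theta'\in V,\qquad R(\psi)w=(\theta_w\circ\Phi)|_\Gamma.$$

**Lemma 1.** *The maps $\psi\mapsto F(\psi)\in\mathbb R$, $v_F(\psi)\in Z$ and $R(\psi)\in\mathscr L(Z^-,X)$ are analytic near $0\in X$. Moreover*

$$\mathrm DF(\psi)\eta=\int_\Gamma v_F(\psi)\,\nu(\psi)\cdot\eta,\qquad \|\theta_w\|_{W^{1,\infty}(D)}\le C\|w\|_{Z^-}.$$

*Proof.* We use two linear regularity results, with the corresponding estimates.

(a) Suppose that the volume term on the right of (2.1) is replaced by $\int_\Omega G_0\cdot u'+G_1:\nabla u'$, where $G_0,G_1\in L^2$ are locally of class $\mathcal C_1$ on $\Omega\cup\Gamma$. Then the solution is locally of class $\mathcal C_0$ on $\Omega\cup\Gamma$.

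(b) Suppose that $\theta\in V$ satisfies
$$a(\theta,\theta')=\sum_{l\le m}\int_DG_l:\nabla^l\theta'+\int_\Gamma G_\Gamma\cdot\theta'\qquad\forall\theta'\in V,$$
where $G_l\in\mathcal C_m$ on each side of $\Gamma$ and $G_\Gamma\in(Z^-)^d$. Then $\theta\in\mathcal C_0$ on each side of $\Gamma$.

For $m=1$ these are the Schauder estimates for boundary and transmission problems in divergence form [2, 16]. For $m\ge2$ they follow by real interpolation from the classical Sobolev estimates on smooth domains.

The function $\hat u=u_{\Omega_\psi}\circ\Phi$ solves (2.1) on $\Omega$ with coefficients $A_\psi$ and $f_\psi$. The differences $A_\psi-A$ and $f_\psi-f$ are supported in $K$, vanish at $\psi=0$, and are analytic in $\psi$ with values in $\mathcal C_1$. Move them to the right-hand side. By (a) and a Neumann series, $\hat u$ is analytic in $\psi$ with values in $H^1(\Omega)$, and in $\mathcal C_0$ locally on $\Omega\cup\Gamma$. The same argument then applies to $\hat p$. Hence $F$ and $v_F$ are analytic.

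Likewise, $\theta_w\circ\Phi$ solves a problem with right-hand side $\int_\Gamma w\,\nu(\psi)\cdot\theta'$. Its bilinear form differs from $a$ by coefficients which are analytic in $\psi$ with values in $\mathcal C_m$ and vanish at $0$. By (b) and a Neumann series, we obtain the assertions on $R$ and $\theta_w$.

Finally, since $U$ is stationary for (2.3), the derivative of $F$ in the direction $\theta=\mathcal E\eta\circ\Phi^{-1}$ is

$$\int_{\Omega_\psi}T:\nabla\theta+W_x\cdot\theta,\qquad T=W\,\mathrm I-\nabla U^TW_P.$$

The tensor $T$ is continuous up to $\Gamma_\psi$, and $\operatorname{div}T=W_x$ in $\Omega_\psi$. The boundary conditions give $Tn=v_Fn$. The divergence theorem concludes the proof. ∎

If $\theta_w$ is small in $W^{1,\infty}$, then $\mathrm I+\theta_w$ is a bi-Lipschitz map of $D$ onto itself, and

$$(\mathrm I+\theta_w)(\Omega_\psi)=\Omega_{\psi+R(\psi)w}.\tag{3.1}$$

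Thus (1.2) is an explicit iteration in $X$, including when $V=H^1_0$. The next estimate is of the type called improved continuity in [11].

**Lemma 2.** *For small $\psi\in X$ and all $\eta\in X$,*

$$|\mathrm D^2F(\psi)[\eta,\eta]|\le C\|\eta\|_{H^{1/2}}^2,\qquad \big|(\mathrm D^2F(\psi)-\mathrm D^2F(0))[\eta,\eta]\big|\le C\|\psi\|_X\|\eta\|^2_{H^{1/2}}.$$

*Proof.* Let $\mathcal W(\psi,U)$ be the functional (2.3) of $\Omega_\psi$, pulled back to $\Omega$. At its stationary point $\hat U$,

$$\mathrm D^2F[\eta,\eta]=\mathcal W_{\psi\psi}[\eta,\eta]-\big\langle\mathcal W_{UU}^{-1}\mathcal W_{U\psi}\eta,\ \mathcal W_{U\psi}\eta\big\rangle .$$

The operator $\mathcal W_{UU}$ is an isomorphism from $\mathcal U(\Omega)^2$ onto its dual, since the state and adjoint equations can be solved one after the other. It is analytic in $\psi$.

The term $\mathcal W_{\psi\psi}[\eta,\eta]$ is the integral over $K\cap\Omega$ of a quadratic form in $(\mathcal E\eta,\nabla\mathcal E\eta)$. The term $\langle\mathcal W_{U\psi}\eta,U'\rangle$ is the integral of a bilinear form in this pair and $(U',\nabla U')$. The coefficients of both forms are smooth functions of $(\Phi,\nabla\Phi,\hat U,\nabla\hat U)$. By the preceding proof, they are bounded and Lipschitz in $\psi$ for the supremum norm. Both estimates follow from $\|\mathcal E\eta\|_{H^1}\le C\|\eta\|_{H^{1/2}}$. ∎

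### 3.2. The Hessian and the gradient inequality

We return to a smooth shape $\Omega^*$ satisfying (H1). We use the following standard facts on classical pseudodifferential operators [22, 28].

- They act on the Hölder–Zygmund and Besov scales of $\Gamma$ according to their order.
- Elliptic operators are Fredholm on these scales. Their kernel is smooth, and their index does not depend on the space.
- The values of the principal symbol of a scalar operator of order zero belong to its spectrum on Sobolev spaces.
- For a uniquely solvable smooth elliptic boundary value problem, the traces of the solution and of its gradient are pseudodifferential operators applied to the boundary data. Their principal symbols are computed in the tangent half-space.

By local regularity, the conditions on $\Sigma$ change the last operators only by smoothing terms.

**Lemma 3.**

1. *There is a symmetric pseudodifferential operator $H$ of order one such that $\mathrm Dv_{\mathcal L}(0)\eta=H(\eta\cdot n)$ and $\mathrm D^2\mathcal L(0)[\eta,\eta]=Q(\eta\cdot n)$.*
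2. *The operator $Sw=n\cdot R(0)w$ is elliptic of order $1-2m$, with positive principal symbol. For $m=1$ this symbol is $1/(2\gamma^2|\omega|)$.*

*Proof.* (1) The flow of a smooth tangential field leaves the shape unchanged. Since $v_{\mathcal L}(0)=0$, such a field lies in the kernel of $\mathrm Dv_{\mathcal L}(0)$.

Let $\eta=\varphi n$ be smooth. The Eulerian derivative $U'$ solves the homogeneous linearized state and adjoint equations. These form a triangular, uniquely solvable elliptic system. In the Dirichlet case, $U'=-\varphi\,\partial_nU$ on $\Gamma$. In the Neumann case we differentiate $W_Pn=0$ and use $n'=-\nabla_\Gamma\varphi$. The conormal datum of $U'$ is then $W_P\nabla_\Gamma\varphi$ plus a smooth multiple of $\varphi$.

In both cases, the maps $\varphi\mapsto U'|_\Gamma$ and $\varphi\mapsto\nabla U'|_\Gamma$ have orders $0$ and $1$. By (2.4), $\mathrm Dv_{\mathcal L}(0)\eta$ is a combination of $\varphi$, $U'$ and $\nabla U'$ with smooth coefficients. This defines $H$.

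The identity extends to $\eta\in X$ by approximation in a Hölder norm of smaller exponent, for which Lemma 1 also holds. Differentiating the formula for $\mathrm D\mathcal L$ in Lemma 1 gives $\mathrm D^2\mathcal L(0)[\eta,\eta']=\int_\Gamma(\eta'\cdot n)H(\eta\cdot n)$, so $H$ is symmetric.

(2) $S$ is the normal component of a single layer operator for $a$. Its principal symbol is $\frac1{2\pi}\int_{\mathbb R}\gamma^{-2m}(|\omega|^2+t^2)^{-m}\,dt$. ∎

**Lemma 4.** *Assume (H2). There is $\beta\in(0,\frac12]$ such that, for small $\psi\in X$ and $\lambda$ near $\Lambda$,*

$$|J(\psi)+\lambda\cdot c(\psi)-J^*|^{1-\beta}\le C\big(\|v_J(\psi)+\lambda\cdot v_c(\psi)\|_{C^{0,\alpha}}+|c(\psi)|\big).$$

*Under (H3), the right-hand side vanishes only if $\Omega_\psi=\Omega^*$.*

*Proof.* Using the nearest point projection on $\Gamma$, write $\mathrm I+\psi=(\mathrm I+\varphi n)\circ\chi$. Here $\varphi$ is small in $C^{1,\alpha}$, and $\chi$ is a diffeomorphism of $\Gamma$ which is $C^1$-close to the identity. Composition with $\chi$ changes $C^{0,\alpha}$ norms by a bounded factor. It therefore suffices to treat $\psi=\varphi n$ with $\varphi\in C^{1,\alpha}$.

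We follow [26]. For $x=(\varphi,\lambda-\Lambda)$, set $\mathcal F(x)=J(\varphi n)+\lambda\cdot c(\varphi n)$. Its $L^2$ gradient is

$$\mathcal G(x)=\big((v_J+\lambda\cdot v_c)\,\nu\cdot n,\ c\big).$$

This map is analytic, with first component in $C^{0,\alpha}$. Its derivative at $0$ is

$$(\varphi,\lambda)\mapsto\Big(H\varphi+\lambda\cdot v_c,\ \int_\Gamma v_c\,\varphi\Big),$$

which is symmetric and Fredholm of index zero. Let $P$ be the $L^2$ projection on its kernel. Then $\mathcal G+P$ has an analytic local inverse $\Psi$.

Set $\bar x=\Psi(Px)$. Since $x=\Psi(\mathcal G(x)+Px)$, we have $\|x-\bar x\|\le C\|\mathcal G(x)\|$. Hence $\|\mathcal G\|\le C\|\mathcal G(x)\|$ on the segment $[x,\bar x]$, and

$$|\mathcal F(x)-\mathcal F(\bar x)|\le C\|\mathcal G(x)\|^2.$$

The function $\mathcal F\circ\Psi$ is analytic on the finite-dimensional kernel. Its gradient at $Px$ is bounded by $C\|\mathcal G(\bar x)\|$. The classical Łojasiewicz inequality gives $|\mathcal F(\bar x)-J^*|^{1-\beta}\le C\|\mathcal G(x)\|$, and the estimate follows.

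Under (H3) the kernel is trivial, so $0$ is an isolated zero of $\mathcal G$. ∎

## 4. Behavior of the iterates near a KKT shape

In this section $\Omega^*$ satisfies (H1) and (H2), $\|\psi\|_X\le\delta$ and $0<\tau\le\tau_+$. The positive constants $C$ and $\kappa$ do not depend on $\tau$ or on the small number $\delta$.

### 4.1. Evolution of the residual

For $w,w'\in Z^-$, set

$$\langle w,w'\rangle_\psi=a(\theta_w,\theta_{w'})=\int_\Gamma w'\,\nu(\psi)\cdot R(\psi)w,\qquad |w|_\psi=\|\theta_w\|_V.$$

The Gram matrix $M(\psi)=(\langle v_{c_i}(\psi),v_{c_j}(\psi)\rangle_\psi)$ is invertible. Define the analytic maps

$$\lambda=-M^{-1}\langle v_c,v_J\rangle_\psi,\qquad w=v_J+\lambda\cdot v_c,\qquad z=(M^{-1}c)\cdot v_c.$$

For small $\delta$, the inequalities with $h_i\ge-\epsilon_i$ are exactly those active at $\Omega^*$. Since $\lambda(0)=\Lambda$, their multipliers $\lambda_i(\psi)$ are positive. Thus $\lambda(\psi)$ solves the sign-constrained problem of Section 2.2, and $\xi_J=\theta_w$, $\xi_C=\theta_z$. By (3.1), one step of the algorithm is

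$$\psi^+=\psi+\eta,\qquad\eta=-\tau R(\psi)(w+\alpha_Cz).\tag{4.1}$$

We measure the residual in two ways:

$$r=\|w\|_{Z^-}+|c|,\qquad e=\big(\|\xi_J\|_V^2+|c|\big)^{1/2}.$$

Descent will control $e$, while the geometry requires control of $r$. Indeed, Lemma 1 gives $\|\eta\|_X+\|\theta\|_{W^{1,\infty}}\le C\tau r$ for the field $\theta$ of (1.2). Also $r\le C\delta$.

Let $\Pi$ be the $\langle\cdot,\cdot\rangle_0$-orthogonal projection on the complement of the functions $v_{c_i}(0)$, and set $y=\Pi w$. The operator $\mathrm I-\Pi$ is smoothing. Since $\langle w,v_c(\psi)\rangle_\psi=0$, and since $\langle\cdot,\cdot\rangle_\psi$ and $v_c(\psi)$ are Lipschitz in $\psi$,

$$\|w-y\|_Z\le C\delta r,\qquad |y|_0\le|w|_0\le e+C\sqrt\delta\,r.\tag{4.2}$$

Lemma 3 gives $\mathrm Dy(0)\eta=\Pi H(\eta\cdot n)$. Moreover $\eta=-\tau R(0)y+O(\tau(\delta r+|c|))$ in $X$. Taylor's formula for $y$ and $c$ therefore yields, with $B=\Pi HS\Pi$,

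$$\|y^+-(\mathrm I-\tau B)y\|_Z\le C\tau(\delta r+|c|),\qquad |c^+-(1-\tau\alpha_C)c|\le C\tau\delta r.\tag{4.3}$$

The first error is estimated in $Z$, although $r$ involves only the weaker norm of $Z^-$. The next lemma shows that the linear part dissipates exactly this weaker norm.

### 4.2. A norm adapted to the linearized iteration

**Lemma 5.** *There is an equivalent norm $\mathcal N$ on $Z$ such that, for $y\in\Pi Z$ and $0<\tau\le\tau_+$,*

$$\mathcal N((\mathrm I-\tau B)y)\le\mathcal N(y)-\kappa\tau\|y\|_{Z^-}+C\tau|y|_0.$$

*Under (H3), the last term may be omitted.*

*Proof.* By the trace theorem, $|\cdot|_0$ is an equivalent norm on $\mathcal H=H^{1/2-m}(\Gamma)$. We have $\langle By,y\rangle_0=Q(S\Pi y)$. The field $\theta_y$ has the least norm among those with normal trace $Sy$. Hence $B$ is self-adjoint on $\mathcal H$, and the top of its spectrum is $b_+$.

Let $E$ be the spectral subspace of $B$ for $(-\infty,0]$. For $y\in E$, Gårding's inequality gives $\|S\Pi y\|_{H^{1/2}}\le C\|S\Pi y\|_{L^2}$. By Rellich's theorem, $E$ is finite-dimensional. Its elements are smooth, because $B-b$ is elliptic for every $b\le0$. With $P_E$ the orthogonal projection on $E$, set

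$$\widetilde B=B(\mathrm I-P_E)+b_+P_E.$$

This operator is elliptic of order $-\mu$, self-adjoint and injective, and $0\le\widetilde B\le b_+$.

The difference $B-\widetilde B$ is bounded from $\mathcal H$ to $Z$. Under (H3), $E$ is spanned by the $v_{c_i}(0)$, and the difference vanishes on $\Pi Z$. It is thus enough to prove

$$\mathcal N((\mathrm I-\tau\widetilde B)y)\le\mathcal N(y)-\kappa\tau\|y\|_{Z^-}.\tag{4.4}$$

By convexity in $\tau$, we may take $\tau=\tau_+$.

*Case $m=1$.* The operator $\widetilde B$ has order zero and is invertible on $\mathcal H$, so its spectrum there is a compact subset of $(0,b_+]$. If $b\in\mathbb C$ lies outside this spectrum, then $\widetilde B-b$ is elliptic, injective and of index zero. It is therefore invertible on $C^{0,\alpha}$ as well.

Since $\tau_+b_+<2$, the spectral radius of $\mathrm I-\tau_+\widetilde B$ on $Z$ is less than some $q_1<1$. This operator contracts the equivalent norm

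$$\mathcal N(y)=\sup_{k\ge0}q_1^{-k}\|(\mathrm I-\tau_+\widetilde B)^ky\|_Z$$

by the factor $q_1$, which proves (4.4).

*Case $m\ge2$.* The operator $\widetilde B$ is an isomorphism from $H^t$ onto $H^{t+\mu}$ for every $t$. Thus $|\widetilde B^{-k}y|_0$ is equivalent to the norm of $H^{1/2-m+k\mu}$, for $k\in\mathbb N$. Let $P_j$ be the spectral projection of $\widetilde B$ for $(2^{-j-1},2^{-j}]$. Real interpolation of weighted sequence spaces [5, Sections 5.6 and 6.2] gives, for $t>\frac12-m$,

$$\|y\|_{\mathcal B^t}\simeq\mathcal N_t(y):=\sum_{j}2^{j(t+m-1/2)/\mu}\,|P_jy|_0.\tag{4.5}$$

Since $\tau_+b_+<2$, we have $|1-\tau_+b|\le1-\kappa b$ on $(0,b_+]$. Applying this to each block gives

$$\mathcal N_t((\mathrm I-\tau_+\widetilde B)y)\le\mathcal N_t(y)-\tfrac\kappa2\,\mathcal N_{t-\mu}(y).$$

Take $\mathcal N=\mathcal N_{s-1}$. ∎

### 4.3. From descent to finite length

**Proposition 1.** *Fix $\kappa_0,C_0>0$, and let $\delta$ be small enough. Consider the iteration (4.1) with $\tau_k\le\tau_+$. Suppose that there are numbers $p_k$ such that, as long as $\psi_0,\dots,\psi_k$ lie in the ball of radius $\delta$,*

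$$0\le p_{k+1}\le p_k-\kappa_0\tau_ke_k^2,\qquad p_k\le|J(\psi_k)-J^*|+C_0|c(\psi_k)|.$$

*If $\|\psi_0\|_X$ is small enough, the iterates never leave this ball, and $\sum_k\tau_kr_k\le C\|\psi_0\|_X^\beta$.*

*Proof.* Suppose that $\psi_0,\dots,\psi_k$ lie in the ball. By (4.3) and Lemma 5,

$$\mathcal N(y_{k+1})\le\mathcal N(y_k)-\kappa\tau_k\|y_k\|_{Z^-}+C\tau_k\big(|y_k|_0+|c_k|+\delta r_k\big).$$

Using (4.2) and $|c_k|\le e_k$, we obtain for small $\delta$

$$\mathcal N(y_{k+1})\le\mathcal N(y_k)-\kappa_1\tau_kr_k+C_1\tau_ke_k.\tag{4.6}$$

If $p_k=0$, then $e_k=0$ and the sequence is stationary from then on. Otherwise, Lemma 4 with $\lambda=\lambda(\psi_k)$ gives $p_k^{1-\beta}\le C(r_k+e_k)$. By concavity,

$$p_k^\beta-p_{k+1}^\beta\ge\beta p_k^{\beta-1}(p_k-p_{k+1})\ge\kappa\,\tau_k\frac{e_k^2}{r_k+e_k}.\tag{4.7}$$

For $0<\varepsilon\le\frac12$, Young's inequality $e\le\varepsilon(r+e)+e^2/(4\varepsilon(r+e))$ implies

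$$e\le2\varepsilon r+\frac{e^2}{2\varepsilon(r+e)}.$$

Choose $\varepsilon$ with $4\varepsilon C_1\le\kappa_1$. Then (4.6) and (4.7) give

$$\tfrac{\kappa_1}2\,\tau_kr_k\le\mathcal N(y_k)-\mathcal N(y_{k+1})+C\big(p_k^\beta-p_{k+1}^\beta\big).$$

Since $\mathcal N(y_0)+p_0\le C\|\psi_0\|_X$, summation yields $\sum_{i\le k}\tau_ir_i\le C\|\psi_0\|_X^\beta$. Hence $\|\psi_{k+1}\|_X\le C\|\psi_0\|_X^\beta<\delta$, and we conclude by induction. ∎

### 4.4. Proof of Theorem 1

We verify the hypotheses of Proposition 1 for $p_k=\mathcal P(\psi_k)-J^*$, where $\mathcal P=\mathcal L+\rho|c|$ and $\rho>0$ is small.

Let $\theta=-\tau(\xi_J+\alpha_C\xi_C)$. The two directions are orthogonal, $\|\xi_C\|_V\le C|c|$, and

$$\mathrm Dc\,\theta=-\tau\alpha_Cc,\qquad \mathrm DJ\,\theta=-\tau\|\xi_J\|_V^2+\tau\alpha_C\,\lambda\cdot c.\tag{4.8}$$

The increment $\eta$ is the trace of $\theta\circ\Phi$, whose norm in $V$ is at most $(1+C\delta)\|\theta\|_V$. Therefore $Q(\eta\cdot n)\le(L+C\delta)\|\theta\|_V^2$ and $\|\eta\|_{H^{1/2}}\le C\|\theta\|_V$. Lemma 2 and the bound $|\lambda-\Lambda|\le C\delta$ now give

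$$\mathcal L(\psi^+)-\mathcal L(\psi)\le-\tau\Big(1-\frac{\tau_+L}2-C\delta\Big)\|\xi_J\|_V^2+C\tau\delta|c|,$$

$$|c^+|-|c|\le-\kappa\tau|c|+C\tau\big(\|\xi_J\|_V^2+\delta|c|\big).$$

The second line uses $\tau_+\alpha_C<2$. Choosing first $\rho$ and then $\delta$ small, we get $\mathcal P(\psi^+)\le\mathcal P(\psi)-\kappa_0\tau e^2$.

Since $\mathrm Dc(0)$ is onto, every $\psi$ of norm $O(\delta)$ lies within $C|c(\psi)|$ of a point $\tilde\psi$ with $c(\tilde\psi)=0$. This point is feasible, and $\mathrm D\mathcal L=O(\delta)$ between the two. Hence

$$\mathcal L(\psi)\ge J(\tilde\psi)-C\delta|c(\psi)|\ge J^*-\rho|c(\psi)|.$$

Thus $\mathcal P\ge J^*$, and Proposition 1 gives the length estimate.

As $\sum\tau_k=\infty$, we have $r(\psi_\infty)=0$, so the limit is a feasible KKT shape. Lemma 4 gives $J(\psi_\infty)=J^*$. The limit lies inside the neighborhood on which $J^*$ is the constrained minimum, so it is a local minimizer.

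The flow is the equation $\dot\psi=-R(\psi)(w+\alpha_Cz)$, whose right-hand side is Lipschitz on the ball. Its Euler polygons converge to it on bounded time intervals. They stay in a smaller ball, and our bounds do not depend on the step. Hence the flow is global and $\int_0^\infty r\,dt\le C\|\psi_0\|_X^\beta$. We conclude as before. ∎

### 4.5. Proof of Theorem 2

Under (H3), the last term of Lemma 5 is absent. In both parts below, the estimates bound the total length by $C\|\psi_0\|_X$. By induction, the iterates therefore stay in the ball of radius $\delta$. The limit has $r=0$, so it represents $\Omega^*$ by Lemma 4.

(1) The spectrum of $\widetilde B$ lies in $[b_-,b_+]$, with $b_->0$. Choose $q_1<q$ larger than the maximum in the statement, and construct $\mathcal N$ with $\tau$ in place of $\tau_+$. By (4.3),

$$\mathcal N(y^+)\le q_1\mathcal N(y)+C|c|+C\delta r,\qquad|c^+|\le q_1|c|+C\delta r.$$

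For $K_0$ large and then $\delta$ small, the quantity $\mathcal N(y)+K_0|c|\simeq r$ contracts by the factor $q$. Summing $\|\psi_{k+1}-\psi_k\|_X\le Cr_k$ proves the estimate.

(2) Lemma 1 and (4.2)–(4.5) hold with $s$ replaced by any $t\in\{s,s-\mu,\dots,s-\ell\mu\}$. Write $r_t$ for the corresponding residual, and set $\mathcal V_t=\mathcal N_{t-1}(y)+K_0|c|$. For $K_0$ large and then $\delta$ small,

$$\mathcal V_t(k+1)\le\mathcal V_t(k)-\kappa\,r_t(k),\qquad r_t\simeq\mathcal V_{t-\mu}.$$

Each of these $\mathcal V_t$ is nonincreasing. For $t>s-\ell\mu$, it follows that

$$k\,\mathcal V_{t-\mu}(2k)\le\sum_{i\ge k}\mathcal V_{t-\mu}(i)\le C\,\mathcal V_t(k).$$

Using this $\ell$ times gives $\mathcal V_t(k)\le Ck^{-\ell}\|\psi_0\|_{\mathcal B^s}$ for $t=s-\ell\mu$. The rate follows, because $\|\psi_k-\psi_\infty\|_{\mathcal B^t}\le C\sum_{i\ge k}r_t(i)\le C\mathcal V_t(k)$.

For sharpness, suppose that the estimate holds with a sequence $M_k$ in place of $Ck^{-\ell}$. The compact operator $B$ has smooth eigenfunctions $y\in\Pi Z$ with positive eigenvalues $b\to0$. Set $\chi=R(0)y$. Then $\mathrm Dc(0)\chi=0$ and $\mathrm Dw(0)\chi=by$. Hence the derivative of (4.1) at $0$ maps $\chi$ to $(1-\tau b)\chi$.

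Take $\psi_0=\varepsilon\chi$ and let $\varepsilon\to0$ with $k$ fixed. The bound on $\psi_k-\psi_{2k}$ gives

$$\big|(1-\tau b)^k-(1-\tau b)^{2k}\big|\,\|\chi\|_{\mathcal B^t}\le(M_k+M_{2k})\|\chi\|_{\mathcal B^s}.$$

By Lemma 1, $\|\chi\|_{\mathcal B^s}\le C\|y\|_{\mathcal B^{s-1-\mu}}$. Since $\chi\cdot n=Sy$ and $S$ is invertible, $\|\chi\|_{\mathcal B^t}\ge\kappa\|y\|_{\mathcal B^{t-1-\mu}}$. By (4.5), $\|\chi\|_{\mathcal B^t}\ge\kappa b^\ell\|\chi\|_{\mathcal B^s}$. Choosing $k=\lceil1/b\rceil$ gives $M_k+M_{2k}\ge\kappa k^{-\ell}$ for infinitely many $k$. ∎

## 5. Application to compliance minimization

In Sections 5.1–5.3, $\Omega$ is an elastic body with traction-free holes. Thus $\Sigma=\partial D$, $f=0$, and we are in the Neumann case. The load cases share one isotropic Hooke law. They produce stresses $\sigma_i$ and compliances $C_i=\int_\Omega\sigma_i:\nabla u_i$.

The objective and the constraints are affine combinations of $\mathrm{Vol}$ and the $C_i$. Up to a constant, $\mathcal L=\Lambda_0\mathrm{Vol}+\sum_i\Lambda_iC_i$, and stationarity reads

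$$\sum_i\Lambda_i\,\sigma_i:\nabla u_i=\Lambda_0\quad\text{on }\Gamma.\tag{5.1}$$

### 5.1. The symbol of the Hessian

The following computation is familiar from the theory of stressed surfaces [4].

**Proposition 2.** *Let $\Omega^*$ be smooth and satisfy (5.1).*

1. *If $d=2$, then $H_1(x,\omega)=4\Lambda_0|\omega|$.*
2. *If $d\ge3$ and all $\Lambda_i\ge0$, then (H2) holds if and only if $\sum_i\Lambda_i|\sigma_i(x)\omega|^2>0$ for all $x\in\Gamma$ and all tangent $\omega\ne0$.*

*Proof.* Up to terms of order zero in $\varphi$, we have $\sigma(u_i')n=\sigma_i\nabla_\Gamma\varphi$ and $H\varphi=-2\sum\Lambda_i\sigma_i:\nabla_\Gamma u_i'$. Here we used $\sigma_in=0$.

Let $G(\omega)$ be the symbol of the map from traction to displacement in the half-space. It is Hermitian and positive definite, since it represents an elastic energy. Then

$$H_1=2\sum_i\Lambda_i\;G(\omega)\sigma_i\omega\cdot\sigma_i\omega,$$

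which proves (2).

In the plane, $\sigma_i=\varsigma_i\,\mathbf t\otimes\mathbf t$ on $\Gamma$, with $\mathbf t$ the unit tangent. Thus $\sigma_i:\nabla u_i=\varsigma_i^2/E'$, where $E'$ is the planar Young modulus. In $\{x_2<0\}$, the Airy function $x_2e^{|\omega|x_2+\mathrm i\omega x_1}$ has boundary stresses $\sigma_{22}=0$, $\sigma_{12}=-\mathrm i\omega$ and $\sigma_{11}=2|\omega|$, each multiplied by $e^{\mathrm i\omega x_1}$. From $\partial_1u_1=\sigma_{11}/E'$ we get $G(\omega)\mathbf t\cdot\mathbf t=2/(E'|\omega|)$. Hence $H_1=4|\omega|\sum\Lambda_i\varsigma_i^2/E'=4\Lambda_0|\omega|$. ∎

*Remark 1.* For $d=2$ and $m=1$, it follows that $B$ equals $(2\Lambda_0/\gamma^2)\,\mathrm I$ plus a compact operator, whatever the loads and the material. If $\Lambda_0>0$, the linearized null space step with $\tau=\gamma^2/(2\Lambda_0)$ is thus a Newton step up to a compact error.

### 5.2. Regularity of planar KKT shapes

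**Proposition 3.** *Let $d=2$. A $C^{1,\alpha}$ shape satisfying (5.1) with $\Lambda_0\ne0$ is smooth.*

*Proof.* By the Kolosov–Muskhelishvili formulas [23], each stress can be written as

$$\operatorname{tr}\sigma=4\operatorname{Re}P,\qquad\sigma_{22}-\sigma_{11}+2\mathrm i\sigma_{12}=2(\bar z\,\partial_zP+\widetilde P),$$

with $P,\widetilde P$ holomorphic in $\Omega$. The function $P$ is a linear combination of the entries of $\nabla u$. It is therefore single-valued and $C^{0,\alpha}$ up to $\Gamma$.

Parametrize a component of $\Gamma$ by the boundary values $z(t)$ of the conformal map from the exterior of the unit disc onto the exterior of this component. By the Kellogg–Warschawski theorem [25], $z\in C^{1,\alpha}$ and $z'\ne0$. Regard $P_i$ as a function of $t$, and set $s_i=2\operatorname{Re}P_i$. The traction-free condition and (5.1) become

$$s_i\bar z'+\bar z\,P_i'+\widetilde P_i\,z'=0,\qquad\sum_i\Lambda_is_i^2=k_0:=E'\Lambda_0/4.\tag{5.2}$$

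The first identity holds in distributions, as the limit of the corresponding expressions on circles of radius decreasing to $1$.

Let $\pi_+$ be the projection on positive Fourier modes. The functions $z$, $P_i$ and $\widetilde P_iz'$ extend holomorphically to an annulus outside the circle. Their images under $\pi_+$ are therefore smooth.

We use the Hölder–Zygmund spaces $C^\varrho$ and Bony's decomposition $ab=T_ab+T_ba+\mathcal R(a,b)$ [6]. With the usual frequency separation, $T_a$ commutes with $\pi_+$. We need the following estimates.

- $T_a$ preserves every $C^\varrho$ when $a$ is bounded.
- For $a\in C^{\varrho_1}$ and $b\in C^{\varrho_2}$, we have $\mathcal R(a,b)\in C^{\varrho_1+\varrho_2}$ if $\varrho_1+\varrho_2>0$, and $T_ab\in C^{\varrho_1+\varrho_2}$ if $\varrho_1<0$.
- For $a,b\in C^\alpha$, the operator $T_aT_b-T_{ab}$ gains $\alpha$ derivatives.

Suppose that $z',s_i\in C^\varrho$ for some $\varrho\ge\alpha$, and write $\equiv$ for equality modulo $C^{\varrho+\alpha}$. Since $P_i'\in C^{\alpha-1}$ and $\bar z\in C^{\varrho+1}$,

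$$\pi_+(\bar zP_i')\equiv T_{\bar z}\,\pi_+P_i'\equiv0.$$

Apply $\pi_+$ to the first identity in (5.2). As $\pi_+\bar z'\equiv\bar z'$, we obtain

$$T_{s_i}\bar z'+T_{\bar z'}\pi_+s_i\equiv0.\tag{5.3}$$

Now apply $\Lambda_iT_{s_i}$ and sum over $i$:

$$k_0\,\bar z'+T_{\bar z'}\pi_+\sum_i\Lambda_iT_{s_i}s_i\equiv0.$$

The second identity in (5.2) gives $2\sum\Lambda_iT_{s_i}s_i\equiv k_0\equiv0$. Hence $z'\equiv0$. Applying $T_{1/\bar z'}$ to (5.3) then gives $\pi_+s_i\equiv0$. Since $s_i$ is real, $s_i\equiv0$.

We have gained $\alpha$ derivatives, and induction shows that $z\in C^\infty$. ∎

### 5.3. Convergence in the plane

Fix $\alpha'\in(\alpha,1)$ and a shape $\Omega_0$. Let $\mathcal O_M$ be the class of shapes $\Psi(\Omega_0)$, where $\Psi$ is a diffeomorphism of $\overline D$ fixing $\partial D$ pointwise, with $\|\Psi\|_{C^{1,\alpha'}}+\|\Psi^{-1}\|_{C^{1,\alpha'}}\le M$. The map $\Psi$ need not be a composition of steps of the algorithm.

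**Theorem 3.** *Let $d=2$.*

1. *Let $\Omega^*$ be a local minimizer for $C^{1,\alpha}$ perturbations, satisfying (H1) with $\Lambda_0>0$. Then $\Omega^*$ is smooth, and the conclusions of Theorem 1 hold for every $m\ge1$. The condition $\Lambda_0>0$ is automatic for the multiple load problem $\min\mathrm{Vol}$ subject to $C_i\le\overline C$.*
2. *Let $m=1$, and consider $\min\sum_iC_i$ subject to $\mathrm{Vol}=V_0$. For every $\Omega_0$ and $M$ there is $\bar\tau>0$ with the following property. If a run with constant step $\tau\le\bar\tau$ stays in $\mathcal O_M$, then either its multipliers $\lambda(\Omega_k)$ tend to $0$, or the whole sequence converges to a smooth KKT shape, with finite length in $C^{1,\alpha}$. In the first case, the stresses vanish on the free boundary of every accumulation shape.*

*Proof.* Part (1) follows from Propositions 2 and 3 and Theorem 1. For the multiple load problem, $\Lambda_0=1$.

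For (2), the maps $\Psi$ defining $\mathcal O_M$ form a compact set in $C^{1,\alpha}$. Hence $\mathcal O_M$ is covered by finitely many balls $\{\Omega_\psi:\|\psi\|_X<\delta\}$ such that Lemmas 1 and 2 hold on the doubled balls. Uniformly on $\mathcal O_M$, we therefore have $|\lambda|\le C$ and $\|\xi_C\|_V\le C|c|$, and $L\le C$ at smooth KKT shapes. For small $\tau$, each step also satisfies

$$|F((\mathrm I+\theta)\Omega)-F(\Omega)-\mathrm DF(\Omega)\theta|\le C\|\theta\|_V^2,\qquad F=J,\ c.$$

Set $\mathcal P=J+\rho|c|$ with $\rho=1+\sup_{\mathcal O_M}|\lambda|$. By (4.8), and since $c$ is bounded, for $\tau\le\bar\tau$ small we have

$$\mathcal P(\Omega_{k+1})-\mathcal P(\Omega_k)\le-\tau\|\xi_J\|_V^2-\tau\alpha_C|c|+C\tau^2e_k^2\le-\kappa_0\tau e_k^2.$$

Since $\mathcal P\ge0$, it follows that $e_k\to0$. Every accumulation shape is thus feasible and satisfies $\sum\sigma_i:\nabla u_i=\lambda$ on $\Gamma$, where $\lambda\ge0$ is the corresponding limit of the multipliers.

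If $\lambda(\Omega_k)\not\to0$, some accumulation shape $\Omega^*$ has $\lambda>0$. By Propositions 2 and 3, it is smooth and satisfies (H2). It satisfies (H1) because $v_c=1$. Moreover $\mathcal P(\Omega_k)$ decreases to $J(\Omega^*)$.

The uniform bound on $L$ lets us choose $\bar\tau<\min(2/L,2/\alpha_C)$ in advance. Apply Proposition 1 with $p_k=\mathcal P(\Omega_k)-J(\Omega^*)$, starting from an index at which $\Omega_k$ is close enough to $\Omega^*$. The sequence has finite length, and its limit is its accumulation shape $\Omega^*$. ∎

### 5.4. Examples

*A hollow disc.* Let $D$ be a disc loaded by the traction $n$, with rigid motions factored out. Extend $\sigma$ by zero to the holes. Then $\int_D\sigma=|D|\,\mathrm I$ and $\int_D\det\sigma=|D|$. The compliance is therefore $\frac1{E'}\int_\Omega(\operatorname{tr}\sigma)^2$ plus a constant. At fixed volume, it is minimal when $\operatorname{tr}\sigma$ is constant in $\Omega$, as it is for a concentric annulus. This classical argument (see [21]) provides a minimizer to which Theorem 3(1) applies.

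*The Dirichlet energy.* In the scalar Dirichlet case, take $J=-\int_\Omega|\nabla u|^2$ and prescribe the volume. Then $v_{\mathcal L}=\Lambda-|\nabla u|^2$ and $u'=-\varphi\,\partial_nu$ on $\Gamma$, so that $H_1=2\Lambda|\omega|$. Theorem 1 thus applies, in any dimension, to every smooth local minimizer with $\Lambda>0$.

Let $\Sigma=\emptyset$, and let $f$ be positive and radial, with mean $\bar f$ on a centered ball of radius $R_0$ compactly contained in $D$. On spherical harmonics of degree $l$, the operator $H$ of this ball is multiplication by

$$\frac{2R_0\bar f}{d}\Big(\frac{l+d-1}{d}\,\bar f-f(R_0)\Big).$$

If $\bar f>f(R_0)$, then (H3) holds and Theorem 2 applies. For $f=1$, which is Saint-Venant's problem, translations give a kernel and (H3) fails. Theorem 1 still gives convergence to an optimal shape, that is, to a ball.

## 6. Conclusion and perspectives

Near a smooth local minimizer satisfying (H1) and (H2), the null space algorithm converges on the set of shapes under the familiar step restriction of finite-dimensional gradient descent. Under (H3), the rate depends on the order of the metric: it is linear for $H^1$ and algebraic for every higher order.

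Several features of practical computations remain outside these results. We do not treat junctions between the optimized and the fixed boundary, such as those of the bridge examples of [18], nor weakly active inequalities. We do not treat finite element errors, or the replacement of $\mathrm I+\theta$ by level set advection. Finally, Theorem 3(2) does not rule out that a run leaves every class $\mathcal O_M$, for instance when a bar thins out. Describing such runs is the next step toward a theory that includes topological changes.
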